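# Well-Conditioned Mixtures of Product Distributions Are Hard to Learn Above Coherence One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method of Jain and Oh learns a mixture of product distributions over $[\ell]^n$ in polynomial time if its second moment matrix is well conditioned and block-incoherent. We ask whether incoherence is needed when the goal is only to estimate the distribution. We show that it is, and we find the exact constant. Let $\beta=\mu^2r/n$ be the block coherence, and let $N$ bound the dimensions, the inverse weights, the condition number and the inverse accuracy. For every $\delta>0$, learning mixtures with $\beta\le 1/2+\delta$ has statistical query complexity $N^{\Omega(\log N)}$. The complexity remains superpolynomial when the condition number is constant. For $\beta\le1/2-\delta$ it is polynomial. The lower bounds come from a reduction: mixing a hard instance with a fixed, known distribution gives it a new decomposition that is well conditioned. A second reduction shows that a polynomial-time learner for all well-conditioned mixtures would learn decision trees of logarithmic depth from uniform examples.

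## 1 Introduction

Let $y=(y_1,\dots,y_n)$ be a random word over the alphabet $[\ell]$, generated in two steps. A hidden type $q\in[r]$ is chosen with probability $w_q>0$. The letters are then drawn independently, with $y_i\sim\pi_q^{(i)}$. Stack $\pi_q^{(1)},\dots,\pi_q^{(n)}$ into the column $\pi_q$ of a matrix $\Pi\in\mathbb R^{\ell n\times r}$, and put $W=\mathrm{diag}(w)$ and $M_2=\Pi W\Pi^T$.

Suppose $M_2=U\Sigma U^T$ has rank $r$, and let $U^{(i)}$ be the $i$-th $\ell\times r$ block of $U$. The *condition number* and the *coherence* of the mixture are
$$\kappa=\frac{\sigma_1(M_2)}{\sigma_r(M_2)},\qquad \beta=\max_i\|U^{(i)}\|^2\le1 .$$
In terms of the block-incoherence $\mu$ of Jain and Oh [JO14], $\beta=\mu^2r/n$.

Jain and Oh recover $w$ and $\Pi$ by completing the unobservable diagonal blocks of $M_2$. Their Table 1 divides the problem by condition number: the polynomially conditioned case is marked as solved, and the general case as open. Their finite-sample theorem, however, also requires $n\ge C\kappa^{4.5}\mu^4r^{3.5}$. This raises two questions about *density estimation*, in which the learner may output any distribution close to the true one.

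- Can every well-conditioned mixture be learned efficiently?
- If not, how much coherence can be tolerated?

There are reasons to expect a positive answer to the first. Non-degeneracy suffices for hidden Markov models and spherical Gaussian mixtures [MR06, HK13]. Large coherence can make the parameters non-unique, but that need not obstruct density estimation: for $n=2$ one simply tabulates frequencies. Finally, the standard hard instances hide a high-order correlation behind independent low-order marginals. Such distributions have no decomposition with finite $\kappa$ (Proposition 3.5), so they say nothing about these questions.

We show that the first answer is no, and that the threshold is $\beta=1/2$. Table 1 summarizes the results in the statistical query (SQ) model. There $N$ bounds $n,\ell,r,1/w_{\min}$ and $\kappa$, the accuracy is $1/N$, and $\delta>0$ is fixed.

| Additional promise | SQ complexity |
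|---|---|
| $\beta\le1/2-\delta$ | $N^{O(1)}$ |
| $\beta\le1/2+\delta$ | $N^{\Omega(\log N)}$ |
| $\beta\le1/2+\delta$ and $\kappa\le C(\delta)$ | $N^{\Omega(\log N/\log\log N)}$ |
| $\kappa\le1+\delta$ | $N^{\Omega(\log N/\log\log N)}$ |
| fixed alphabet size $\ell\ge4$ | $N^{\Omega(\ell)}$ |

*Table 1: Density estimation for well-conditioned mixtures.*

Our method is to mix a hard distribution $Q$ with a known distribution $P_0$. The obvious decomposition of the result contains the components of $Q$, so it remains degenerate. We design $P_0$ so that a second decomposition exists, in which every component is distinguished by symbols of its own.

The second decomposition has two parts. A tree of components, each owning two new symbols in two different coordinates, removes the unknown factors of $Q$ one at a time. It leaves a combination of known product distributions with unknown coefficients. Each coefficient is then absorbed by a small mixture with $s$ components on $2s-1$ extra coordinates. The two parts have coherence about $1/2$ and $s/(2s-1)$, which is how the threshold arises.

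## 2 Related Work

Feldman, O'Donnell and Servedio [FOS08] learn arbitrary mixtures when $r$ and $\ell$ are constant, and they reduce decision tree learning to the general problem. With [BFJ+94], this gives an $n^{\Omega(\log r)}$ SQ lower bound. Chen and Moitra [CM19] prove an $n^{\Omega(\sqrt r)}$ bound at accuracy $r^{-\Theta(\sqrt r)}$. Both bounds use degenerate mixtures. Vavasis [Vav09] shows that exact nonnegative matrix factorization is NP-hard. This concerns fitting exactly $r$ components when $n=2$, where density estimation is easy.

On the algorithmic side, Schramm and Weitz [SW15] weaken the hypothesis of [JO14] for $\ell=2$ to a small constant bound on the coherence of the bias vectors. Gordon et al. [GJM+24] assume coordinatewise separation instead. Sivan [Siv26] decomposes a given tensor in polynomial time under Kruskal-type uniqueness conditions. We know of no earlier superpolynomial lower bound for density estimation of well-conditioned product mixtures.

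The constant $1/2$ appears in the work of Saunderson et al. [SCPW12], as the sharp coherence condition under which trace minimization separates a low-rank matrix from a diagonal one. Our lower bound shows that for mixtures the same constant limits every SQ algorithm, whichever moments it uses.

Our absorber is related to a phenomenon in capture–recapture studies. Aleshin-Guendel [AG20], adapting an example of Tahmasebi et al. [TMM18], shows that $s$ latent classes on $2s-1$ lists do not determine the mass of the unobserved cell. In that example $\Pi$ has rank at most two. We need a version of full rank with nearly equal row leverages, and obtain it from Cauchy matrices and Forster's theorem [For02].

### 2.1 Notation

We identify measures on product spaces with tensors. We write $\mathbf e_a$ for the point mass at $a$, $\nu$ for the uniform distribution on $[m]$, and $\|\cdot\|$ for the Euclidean or spectral norm. With $\Pi^{(i)}$ the $i$-th block of $\Pi$,
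$$\beta=\max_i\max_{z\ne0}\frac{\|\Pi^{(i)}z\|^2}{\|\Pi z\|^2}.\tag{1}$$

The *size* of a mixture is $\max\{n,\ell,r,1/w_{\min},\kappa\}$. A distribution satisfies a promise on these quantities and on $\beta$ if one of its decompositions does. A learner is given $n,\ell,r$ and a bound $N$ on the size. It has *accuracy* $\varepsilon$ if, with probability at least $2/3$, its output is within total variation distance $\varepsilon$ of the truth. By Pinsker's inequality, our lower bounds also apply to the KL-divergence criterion of [JO14].

A statistical query of tolerance $\tau$ is a function $\phi$ with values in $[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb E\phi(y)$ [Kea98]. The *SQ complexity* of a problem is the least integer $T$ such that $T$ adaptive queries of tolerance $1/T$ suffice. Running times count arithmetic operations.

## 3 Main results

Call a distribution on $[m]^k$ *$(R,\gamma)$-flat* if it is the average of $R$ product distributions whose one-coordinate probabilities all lie in $[(1-\gamma)/m,(1+\gamma)/m]$. Nothing is assumed about its rank. Our main theorem converts all such distributions, by the same sample-by-sample map, into well-conditioned mixtures.

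**Theorem 3.1.** *For every $\delta\in(0,1/2)$ there are $c_0\in(0,1/2)$ and $C_0\ge1$ with the following property. Let $k,m\ge2$, $R\ge1$, $0<\gamma\le c_0$ and $L=(Rm\gamma^{-k})^{C_0}$. There is a randomized map $\Phi:[m]^k\to[\ell]^n$ with $n\le k+C_0$, depending only on these parameters and computable in time $\mathrm{poly}(L)$, such that:*

*(a) $\|\Phi Q-\Phi Q'\|_1\ge\|Q-Q'\|_1/L$ for all distributions $Q,Q'$.*

*(b) If $Q$ is $(R,\gamma)$-flat, then $\Phi Q$ is a mixture of size at most $L$ with $\beta\le1/2+\delta$. Its number of components does not depend on $Q$.*

*(c) If also $\gamma\le c_0/k^4$, this mixture has $\kappa\le C_0$. In this case another choice of $\Phi$ gives $\kappa\le1+\delta$ in place of the bound on $\beta$.*

Noisy $k$-XOR is a flat distribution, and applying the theorem to it gives the lower bounds.

**Corollary 3.2 (SQ lower bound).** *Fix $\delta\in(0,1/2)$ and consider learning mixtures of size at most $N$ to accuracy $1/N$. The SQ complexity is*

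*(a) $N^{\Omega(\log N)}$ under the promise $\beta\le1/2+\delta$;*

*(b) $N^{\Omega(\log N/\log\log N)}$ under the promise $\beta\le1/2+\delta$ and $\kappa\le C_0$;*

*(c) $N^{\Omega(\log N/\log\log N)}$ under the promise $\kappa\le1+\delta$.*

The constant $1/2$ cannot be lowered. This direction is a routine stability argument in the spirit of [SCPW12, JO14], and we include it only to establish sharpness.

**Proposition 3.3.** *Fix $\delta>0$. Suppose two mixtures have the same $n,\ell,r$, size at most $N$, and $\beta\le1/2-\delta$. If their marginals on at most three coordinates agree entrywise within $\tau$, their total variation distance is at most $N^{O(1)}\sqrt\tau$. Hence this class has SQ complexity $(N/\varepsilon)^{O(1)}$ at accuracy $\varepsilon$.*

The cost of Theorem 3.1 is exponential in the number of coordinates. If we ask only for good conditioning, a simpler reduction has polynomial cost. Add new symbols $t_1,\dots,t_R$ to $[m]$, fix a symbol $*\in[m]$, and define a distribution on coordinates $0,1,\dots,n$ by
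$$P_0=\frac1R\sum_{q=1}^R\frac{\mathbf e_*+\mathbf e_{t_q}}2\otimes\Big(\frac{n\nu+\mathbf e_{t_q}}{n+1}\Big)^{\otimes n}.\tag{2}$$

**Theorem 3.4.** *Let $\rho_1,\dots,\rho_R$ be product distributions on $[m]^n$ with $\rho_q\le D\nu^{\otimes n}$ pointwise. Let $\omega\in[-1,1]^R$ and $\alpha=1/(6RD)$. After normalization,*
$$P_0+\alpha\,\mathbf e_*\otimes\sum_q\omega_q\rho_q$$
*is a mixture with $r=R(n+1)$, $\ell=m+R$, $1/w_{\min}=O(nRD)$ and $\kappa=O(n^5RD)$.*

In both reductions the added distribution has visible low-order correlations. These cannot be avoided.

**Proposition 3.5.** *If $\Pi$ has rank $r$ and every set of at most three coordinates is mutually independent, then the mixture is a product distribution.*

## 4 Construction

This section describes the map $\Phi$ and the decomposition of $\Phi Q$. The lemmas are proved in the Appendix.

### The absorber

We first need a family of mixtures in which the mass of one point varies while all other masses stay fixed.

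**Lemma 4.1.** *Let $s\ge1$, $h=2s-1$ and $\theta>0$. There are $K\ge4$, numbers $\zeta_1,\dots,\zeta_h>0$, and measures*
$$\mathcal D_\xi=\sum_{q=1}^s\omega_q(\xi)\bigotimes_{j=1}^h\mathrm{Ber}\big(p_{jq}(\xi)\big),\qquad\xi\in[-1,1],$$
*on $\{0,1\}^h$ such that:*

*(a) $\mathcal D_\xi=\mathcal D_0+\xi\,\mathbf e_0^{\otimes h}$.*

*(b) $\omega_q\ge1/K$ for all $q$, and $\sum_q\omega_q\le K$.*

*(c) The $h\times s$ matrix $A_\xi=(\zeta_jp_{jq}\sqrt{\omega_q})$ has singular values in $[1,K]$, and in $[1,1+\theta]$ if $s=1$. Moreover, $(A_\xi z)_j^2\le(s/h+\theta)\|A_\xi z\|^2$ for all $j$ and $z$.*

Set $\theta=\delta/100$ and choose $s$ with $s/h\le1/2+\theta$. For the variant with $\kappa\le1+\delta$, take $s=1$. Let $K$ serve for both choices, and put $\sqrt{c_0}=\theta^2/(16K)$ and $\eta=\sqrt\gamma$. We use the $k$ original coordinates and $h$ auxiliary ones, so $n=k+h$. Weights are left unnormalized until the end.

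### The trees

Each of the $R$ products in $Q$ has the form $\rho_1\otimes\dots\otimes\rho_k$. Here $\rho_j=\nu+\eta^2f_j$, where $f_j$ has sum zero and $\|f_j\|_\infty\le1/m$. For each product we build a complete 4-ary tree with levels $1,\dots,k$. Along the way we add new symbols, called *tags*, to the alphabets.

A node $v$ at level $j$ carries a coefficient $c_v\ne0$, a marked coordinate $i\le j$, and a product distribution
$$T_v=\tau_1\otimes\dots\otimes\tau_j\otimes\rho_{j+1}\otimes\dots\otimes\rho_k .$$
Each unmarked $\tau$ is $\nu$ or the point mass at a tag. The marked factor $\tau_i$ is either the point mass at a tag or $\nu+g_vf_i$ with $|g_v|\le\eta$. The root has $c_v=1/R$, $i=1$ and $\tau_1=\rho_1$.

Suppose $j<k$. Create a tag $a$ in coordinate $i$ and a tag $b$ in coordinate $j+1$. Let $[x,x']$ denote $T_v$ with its factors in these two coordinates replaced by $x$ and $x'$. Put $u=\eta|c_v|$ and $\sigma=\nu+\mathrm{sgn}(c_v)\eta f_{j+1}$. Since $c_v\rho_{j+1}=(c_v-u)\nu+u\sigma$,
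$$c_vT_v=4u\Big[\frac{\tau_i+\mathbf e_a}2,\frac{\sigma+\mathbf e_b}2\Big]+(c_v-u)[\tau_i,\nu]-u[\tau_i,\mathbf e_b]-u[\mathbf e_a,\sigma]-u[\mathbf e_a,\mathbf e_b].\tag{3}$$
The last four terms, with their signs, are the children of $v$. The first two children keep the mark $i$, and the other two mark $j+1$. The coefficients, marks and tags do not depend on $Q$.

### The components

The measure $\mathcal M_Q$ is the sum of three kinds of weighted product distributions.

1. **Tree components.** Each internal node $v$ contributes the first term of (3), tensored with $\mathbf e_0^{\otimes h}$. This component has weight $4\eta|c_v|$, has the level of $v$, and *owns* the tags $a$ and $b$.

2. **Absorbers.** Let $v$ be a leaf whose marked factor is $\nu+g_vf_i$. For $x\in[m]$, let $T_{v,x}$ be $T_v$ with the marked factor replaced by $\mathbf e_x$. For each $x$, include the $s$ components of
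$$\frac{\eta|c_v|}m\,T_{v,x}\otimes\mathcal D_\xi,\qquad \xi=\frac{\mathrm{sgn}(c_v)\,g_v\,m f_i(x)}{\eta}\in[-1,1].\tag{4}$$
They have level $k$. In each auxiliary coordinate the symbol $0$ is shared, while each absorber has its own copy of the symbol $1$.

3. **Anchor.** With two more tags $a,b$, include $(\nu+\mathbf e_a)\otimes(\nu+\mathbf e_b)\otimes\nu^{\otimes(k-2)}\otimes\mathbf e_0^{\otimes h}$. It has weight $4$ and level $1$, and it owns these tags.

The components depend on $Q$, but nearly all of that dependence cancels in the sum.

**Lemma 4.2.** *We have $\mathcal M_Q=Q\otimes\mathbf e_0^{\otimes h}+\mathcal N$, where $\mathcal N$ is an explicit nonnegative combination of product distributions that does not depend on $Q$.*

Let $Z$ be the total mass of $\mathcal M_Q$. To sample from $\mathcal M_Q/Z$, pad a sample of $Q$ with zeros with probability $1/Z$, and otherwise draw from $\mathcal N/(Z-1)$.

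### Balancing the symbols

It remains to adjust the Euclidean norms of the rows. Put $\lambda=1$ if $\gamma\le c_0/k^4$, and $\lambda=1/8$ otherwise. A component of weight $w$ and level $j$ has *discounted weight* $\tilde w=\lambda^jw$. Give each symbol $a$ of each coordinate a scale $d_a>0$ as follows:

- a tag whose owner has discounted weight $\tilde w$ gets $d_a^2=2/\tilde w$;
- the copy of $1$ belonging to absorber $(v,x)$ in auxiliary coordinate $j$ gets $d_a^2=\zeta_j^2m/(\lambda^k\eta|c_v|)$;
- every other symbol gets $d_a^2=\theta^2/(nZ)$.

These scales do not depend on $Q$. Let $\bar\Pi$ be the matrix of components of $\mathcal M_Q$, and put $B=\mathrm{diag}(d)\,\bar\Pi\,\tilde W^{1/2}$.

**Lemma 4.3.** *We have $B=B_0+E$ with $\|E\|\le2\theta$. The singular values of $B_0$ lie in $[1,K]$, and in $[1,1+\theta]$ if $s=1$. For every coordinate $i$ and every $z$,*
$$\|B_0^{(i)}z\|^2\le(s/h+\theta)\|B_0z\|^2 .$$

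To realize the scales, replace each symbol $a$ by a uniformly random one of $\ell_a=\lceil d_{\max}^2/(\theta d_a^2)\rceil$ copies, independently across coordinates. This preserves product distributions and $\ell_1$ distances. Pad the alphabets with unused symbols to a common size $\ell$. The map $\Phi$ is the sampling procedure after Lemma 4.2, followed by this splitting.

## 5 Applications in Learning Boolean Functions

Both theorems are reductions on samples, so they also have consequences outside the SQ model. Call a learner *efficient* if it runs in time $\mathrm{poly}(N,1/\varepsilon)$ and outputs a distribution whose probabilities can be evaluated in that time.

In noisy $k$-XOR there is a secret $x\in\{\pm1\}^{k\times p}$. A clause is a uniform tuple $a\in[p]^k$ together with the sign $\prod_jx_{j,a_j}$, flipped with a constant probability less than $1/2$. Known polynomial-time algorithms need about $p^{k/2}$ clauses; see [FPV18].

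**Corollary 5.1 (Noisy XOR).** *Suppose that, for some $\delta\in(0,1/2)$, mixtures with $\beta\le1/2+\delta$ and $\kappa\le C_0$ have an efficient learner. Then there is an exponent $A$ such that, for every fixed $k$ and noise rate, a polynomial-time algorithm given $O(p^A)$ clauses predicts $98\%$ of all $p^k$ signs with probability at least $2/3$.*

Jain and Oh remark that dependence on $\kappa$ makes their method unsuitable for learning Boolean functions. By Theorem 3.4, polynomial dependence on $\kappa$ would be no obstacle if the incoherence hypothesis could be removed.

**Corollary 5.2 (Decision trees).** *An efficient learner for all mixtures of size at most $N$ would learn depth-$d$ decision trees on $n$ variables, and in particular $d$-juntas, from uniform random examples to error $\varepsilon$ in time $\mathrm{poly}(n,2^d,1/\varepsilon)$.*

Theorem 3.4 also gives lower bounds over alphabets of constant size.

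**Corollary 5.3 (Fixed alphabets).** *There is an absolute constant $C$ such that the following holds for every $\ell\ge4$ and all large $n$. Learning mixtures on $[\ell]^{n+1}$ of size at most $C^\ell n^5$ to accuracy $C^{-\ell}$ has SQ complexity at least $\binom n{\ell-3}^{1/4}$.*

Thus no bound of the form $f(\ell)\,\mathrm{poly}(N/\varepsilon)$ is possible. The proof hides a parity $\chi_S$ on $k=\ell-3$ bits in the distribution (2), which is symmetric in coordinates $1,\dots,n$. The alphabet must grow with $k$ in any construction of this kind.

**Proposition 5.4.** *Let $P_0$ be any distribution on coordinates $0,\dots,n$ that is invariant under permutations of $1,\dots,n$, over an alphabet of size $\ell$ containing $\pm1$. Let $S\subseteq[n]$ have $k$ elements, where $3\le k\le n/2$, and extend $\chi_S$ by zero outside $\{\pm1\}^n$. If, for some $\epsilon\ne0$, the measure $P_0+\epsilon\,\mathbf e_*\otimes2^{-n}\chi_S$ is a mixture with $\mathrm{rank}\,\Pi=r$, then $\ell\ge\frac12\ln(k-1)$.*

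## 6 Conclusion

A bounded condition number does not make a mixture of product distributions easy to learn. For well-conditioned mixtures, the SQ complexity of density estimation changes from polynomial to superpolynomial at $n=2\mu^2r$.

We do not decide the boundary case $\beta=1/2$. The superpolynomial bounds also use growing alphabets. Corollary 5.3 and Proposition 5.4 suggest that, for each fixed $\ell$, well-conditioned mixtures might be learnable in time $(N/\varepsilon)^{f(\ell)}$ with no incoherence assumption. We leave this open even for $\ell=2$.

# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

For positive $c,t\in\mathbb R^s$ define
$$\mathcal D(c,t)=\sum_{q=1}^sc_q\bigotimes_{j=1}^h\Big(\mathbf e_0+\frac{\mathbf e_1}{t_q+j}\Big),\qquad F(z)=\sum_{q=1}^s\frac{c_q}{t_q+z}.$$
This measure is a positive combination of Bernoulli products with $p_{jq}=1/(t_q+j+1)$. Its mass at the zero word is $\sum_qc_q$. By partial fractions, its mass at the word with support $S\ne\emptyset$ is
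$$\sum_qc_q\prod_{j\in S}\frac1{t_q+j}=\sum_{j\in S}F(j)\prod_{i\in S\setminus j}\frac1{i-j}.$$
It therefore suffices to vary $\sum_qc_q$ while fixing $F(1),\dots,F(h)$.

Consider the map $(c,t)\mapsto(F(1),\dots,F(h),\sum_qc_q)\in\mathbb R^{2s}$ at the point $c_q=1$, $t_q=q$. Suppose $(\dot c,\dot t)$ lies in the kernel of its derivative. Then
$$G(z)=\sum_q\Big(\frac{\dot c_q}{q+z}-\frac{\dot t_q}{(q+z)^2}\Big)$$
vanishes at $1,\dots,2s-1$ and is $O(z^{-2})$ at infinity. So the polynomial $G(z)\prod_q(q+z)^2$ has degree at most $2s-2$ and has $2s-1$ roots. Hence $G=0$, and $\dot c=\dot t=0$. The inverse function theorem gives a continuous curve through the base point along which
$$\mathcal D(c(x),t(x))=\mathcal D(c(0),t(0))+x\,\mathbf e_0^{\otimes h},\qquad|x|\le x_0.$$
Setting $\mathcal D_\xi=x_0^{-1}\mathcal D(c(x_0\xi),t(x_0\xi))$ proves (a).

Forster's theorem [For02] states the following. If $h\ge s$ and every $s$ of the vectors $v_1,\dots,v_h\in\mathbb R^s$ are independent, then some invertible $X$ satisfies
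$$\sum_j\frac{(Xv_j)(Xv_j)^T}{\|Xv_j\|^2}=\frac hs I.$$
It applies to the rows $v_j$ of the Cauchy matrix $(1/(q+j+1))$. With $\zeta_j=1/\|Xv_j\|$, the matrix with rows $\zeta_j(Xv_j)^T$ has unit rows and orthogonal columns of squared norm $h/s$. It has the same column space as $A_0$, so $\max_z(A_0z)_j^2/\|A_0z\|^2=s/h$ for every $j$.

By continuity, if $x_0$ is small enough, every $A_\xi$ has rank $s$ and this maximum is at most $s/h+\theta$. When $s=1$, the singular value also varies by a factor of at most $1+\theta$. Multiply all the $\zeta_j$ by a common factor so that $\min_\xi\sigma_s(A_\xi)=1$. Compactness supplies a $K$ satisfying (b) and (c). ∎

### A.2 Proof of Lemma 4.2

Applying (3) at every internal node shows that the tree components sum to
$$\Big(Q-\sum_{v\text{ leaf}}c_vT_v\Big)\otimes\mathbf e_0^{\otimes h}.$$
If the marked factor of a leaf is a tag, then $T_v$ does not depend on $Q$. Otherwise,
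$$c_vT_v=\frac{c_v}m\sum_xT_{v,x}+\sum_xc_vg_vf_i(x)\,T_{v,x},$$
and the $T_{v,x}$ do not depend on $Q$. By Lemma 4.1(a), the absorber (4) equals
$$\frac{\eta|c_v|}mT_{v,x}\otimes\mathcal D_0+c_vg_vf_i(x)\,T_{v,x}\otimes\mathbf e_0^{\otimes h}.$$
The terms involving $f_i$ cancel. Thus $\mathcal N=\mathcal M_Q-Q\otimes\mathbf e_0^{\otimes h}$ does not depend on $Q$.

Now evaluate $\mathcal N$ with every $f_j=0$. Then $Q\otimes\mathbf e_0^{\otimes h}=\nu^{\otimes k}\otimes\mathbf e_0^{\otimes h}$, which is one of the four terms in the expansion of the anchor. Removing it leaves a nonnegative combination of product distributions. ∎

### A.3 Proof of Lemma 4.3

Let $B_0$ keep two kinds of entries of $B$: those pairing a tag with its owner, and those pairing an absorber's copies of $1$ with its components. Apart from zero rows, $B_0$ is a direct sum of blocks.

- A tree component or the anchor gives the block $(1/\sqrt2,1/\sqrt2)^T$, whose rows lie in different coordinates.
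- An absorber gives the block $A_\xi$, with one row in each auxiliary coordinate.

Since $s/h>1/2$, the claims about $B_0$ follow from Lemma 4.1(c).

Write $E=E_0+\sum_{t=1}^{k-1}E_t$. Here $E_0$ contains the rows of the original symbols and of the symbols $0$. The matrix $E_t$ contains the entries pairing a tag with a component $t$ levels below its owner. These account for all remaining entries. Each column of $\bar\Pi$ has squared norm at most $n$, and the discounted weights sum to at most $Z$. Hence $\|E_0\|\le\|E_0\|_F\le\theta$.

Consider a tag owned by the component of a node $v$ at level $j$, and let $u=\eta|c_v|$. Apart from its owner, the tag occurs only in the subtrees of the last three children of $v$. By (3), the sum of absolute coefficients grows by a factor of at most $1+4\eta$ per level. In these subtrees the sum at level $j+t$ is therefore at most $3u(1+4\eta)^{t-1}$.

The components attached to a node with coefficient $c$ have total weight at most $K\eta|c|$. So the tag's row of $E_t$ has squared norm at most
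$$\frac2{4u\lambda^j}\cdot\lambda^{j+t}K\eta\cdot3u(1+4\eta)^{t-1}\le2K\eta\big(\lambda(1+4\eta)\big)^t .$$
Each column of $E_t$ has at most two nonzero entries, corresponding to the tags of its ancestor $t$ levels up. Applying Cauchy–Schwarz in each row gives $\|E_t\|^2\le4K\eta(\lambda(1+4\eta))^t$. Thus
$$\sum_{t\ge1}\|E_t\|\le2\sqrt{K\eta}\,\sum_{t=1}^{k-1}\big(\lambda(1+4\eta)\big)^{t/2}.$$
If $\lambda=1/8$, the last sum is at most $1$ and $2\sqrt{K\eta}\le\theta/2$. If $\lambda=1$, then $\eta\le\theta^2/(16Kk^2)$, so the sum is at most $2k$ and $2\sqrt{K\eta}\le\theta/(2k)$. In both cases $\|E\|\le2\theta$. ∎

### A.4 Proof of Theorem 3.1

By Lemma 4.2, $\Phi Q$ is the split version of $\mathcal M_Q/Z$. Let $\Pi$ be its matrix of components. Splitting replaces a row $x$ of $\bar\Pi$ by $\ell_a$ rows $x/\ell_a$, which divides its contribution to a squared norm by $\ell_a$. By the choice of $\ell_a$, for every $i$ and $z$,
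$$\frac{\|B^{(i)}z\|^2}{1+\theta}\le\frac{d_{\max}^2}\theta\,\|\Pi^{(i)}\tilde W^{1/2}z\|^2\le\|B^{(i)}z\|^2 .$$
Lemma 4.3 gives $\|Ez\|\le2\theta\|B_0z\|$, so $\Pi$ has full column rank. When $s/h\le1/2+\theta$, formula (1) yields
$$\beta\le(1+\theta)\frac{\big(\sqrt{1/2+2\theta}+2\theta\big)^2}{(1-2\theta)^2}\le\frac12+\delta .$$
The ratios of true to discounted weights differ from one another by factors of at most $\lambda^{-k}$. Hence
$$\kappa\le\lambda^{-k}(1+\theta)\frac{(K+2\theta)^2}{(1-2\theta)^2}.$$
This is a constant when $\lambda=1$. If also $s=1$, then $K$ may be replaced by $1+\theta$ in this bound, which gives $\kappa\le1+\delta$.

For the size, note that $\eta^k/R\le|c_v|\le2^k$ for every node. Also $1\le Z\le4+k2^k$, there are at most $1+R4^kms$ components, and every unnormalized weight is at least $\eta^{k+1}/(RmK)$. So $Z$, $r$, $1/w_{\min}$, $\kappa$ and all the $d_a^{\pm1}$ are polynomially bounded in $Rm\gamma^{-k}$. The same then holds for $\ell$ and for the running time of $\Phi$. Finally, $\|\Phi Q-\Phi Q'\|_1=\|Q-Q'\|_1/Z$. Taking $C_0$ large proves all three claims. ∎

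### A.5 Proof of Corollary 3.2

We use the standard second-moment argument for statistical queries [BFJ+94].

**Lemma A.1.** *Let $P_*$ be a distribution, and let $\Delta$ be a random signed measure with the same law as $-\Delta$. Suppose that $P_*+\Delta$ is always a distribution and that $\|\Delta\|_1>2\varepsilon$. Suppose also that $\mathbb E\langle\phi,\Delta\rangle^2\le T^{-4}$ for every query $\phi$, where $T\ge7$. Then learning the distributions $P_*+\Delta$ to accuracy $\varepsilon$ has SQ complexity greater than $T$.*

*Proof.* Suppose a learner makes at most $T$ queries of tolerance at least $1/T$. Fix its random choices and answer each query by $\langle\phi,P_*\rangle$. By Markov's inequality and a union bound, all these answers are valid for $P_*+\Delta$ except with probability $1/T$. The resulting output does not depend on $\Delta$. It is within $\varepsilon$ of at most one of $P_*\pm\Delta$, since their total variation distance is $\|\Delta\|_1$. So the success probability is at most $1/2+1/T<2/3$. ∎

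Let $m=2p$, and write the symbols as pairs $(a,b)\in[p]\times\{\pm1\}$. For $x\in\{\pm1\}^{k\times p}$, define
$$Q_x(a,b)=m^{-k}\Big(1+\gamma^k\prod_{j=1}^kb_jx_{j,a_j}\Big).\tag{5}$$
This is the average of the products $\prod_j(1+\gamma\epsilon_jb_jx_{j,a_j})/m$ over sign vectors $\epsilon$ with $\prod_j\epsilon_j=1$. Hence it is $(2^{k-1},\gamma)$-flat.

Let $x$ be uniform, and put $P_*=\Phi\nu^{\otimes k}$ and $\Delta=\Phi Q_x-P_*$. Negating the first row of $x$ negates $\Delta$, and Theorem 3.1(a) gives $\|\Delta\|_1\ge\gamma^k/L$. For a query $\phi$, put
$$\psi(a)=\mathbb E_{b,\Phi}\Big[\phi(\Phi(a,b))\prod_jb_j\Big]\in[-1,1],$$
where $b$ is uniform. Then
$$\langle\phi,\Delta\rangle=\gamma^kp^{-k}\sum_{a\in[p]^k}\psi(a)\prod_jx_{j,a_j}.$$
The monomials in $x$ are orthonormal, so the second moment is at most $p^{-k}$.

Take $p=\lfloor N^c\rfloor$. For (a), take $\gamma=c_0$ and $k=\lfloor c\log N\rfloor$. For (b) and (c), take $k=\lfloor c\log N/\log\log N\rfloor$ and $\gamma=c_0/k^4$. If $c=c(\delta)$ is small and $N$ is large, then $\gamma^{-k}\le L\le N^{1/3}$, so $\|\Delta\|_1>2/N$. Lemma A.1 now applies with $T=p^{k/4}$. ∎

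### A.6 Proof of Proposition 3.3

Use primes for the second mixture. Write $\approx$ for equality up to $N^{O(1)}\sqrt\tau$ in Frobenius norm. We may assume that $\tau$ is a sufficiently small inverse power of $N$, since otherwise the claim is trivial. Put $M_3=\sum_qw_q\pi_q^{\otimes3}$. The entries of $M_2$ and $M_3$ whose indices lie in distinct blocks are marginal probabilities.

*Second moments.* Let $J,J'$ be the orthogonal projections onto the column spaces of $\Pi,\Pi'$. Write $M_2-M_2'=X+Y$, where $X$ is block diagonal and $\|Y\|_F\le n\ell\tau$. The coherence bound gives
$$\|JX\|_F^2,\ \|XJ'\|_F^2\le(1/2-\delta)\|X\|_F^2.$$
Since $(I-J)(X+Y)(I-J')=0$,
$$2\delta\|X\|_F^2\le\|X\|_F^2-\|JX\|_F^2-\|XJ'\|_F^2+\|JXJ'\|_F^2=\langle X,(I-J)X(I-J')\rangle\le\|X\|_F\|Y\|_F .$$
Thus $\|M_2-M_2'\|_F\le N^{O(1)}\tau$. Also
$$\sum_qw_q'\|(I-J)\pi_q'\|^2=\mathrm{tr}\big((I-J)(M_2'-M_2)\big),$$
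so $\pi_q'\approx J\pi_q'$ for every $q$.

*Third moments.* It follows that $M_3-M_3'\approx U^{\otimes3}G$ for some $r\times r\times r$ tensor $G$. The matrices $A_i=U^{(i)T}U^{(i)}$ sum to $I$ and satisfy $0\preceq A_i\preceq\beta I$. Summing first over $l$ and then over $j$ gives
$$\sum_{i,j,l\text{ distinct}}A_i\otimes A_j\otimes A_l\succeq(1-2\beta)(1-\beta)I\succeq\delta I .$$
The quadratic form of the left side at $G$ is the squared norm of the part of $U^{\otimes3}G$ with indices in distinct blocks. That part is $\approx0$. Hence $G\approx0$ and $M_3\approx M_3'$.

*Parameters.* Testing $M_2$ on the all-ones vector gives $\sigma_1(M_2)\ge n/\ell$, so $H=\Sigma^{-1/2}U^T$ has norm at most $N$. The vectors $g_q=\sqrt{w_q}H\pi_q$ are orthonormal. The vectors $g_q'=\sqrt{w_q'}H\pi_q'$ satisfy $\sum_qg_q'g_q'^T\approx I$, so they are $\approx$ an orthonormal basis. Applying $H^{\otimes3}$ to the third moments gives
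$$\sum_qw_q^{-1/2}g_q^{\otimes3}\approx\sum_q(w_q')^{-1/2}(g_q')^{\otimes3}.$$

We use [AGH+14, Theorem 5.1]. Suppose a symmetric tensor is within spectral distance $\epsilon\le c\lambda_{\min}/r$ of $\sum_q\lambda_qv_q^{\otimes3}$, where the $v_q$ are orthonormal, the $\lambda_q$ are positive, and $c$ is an absolute constant. With probability at least $0.9$, the robust power method with sufficiently many restarts and iterations returns, up to order, each $\lambda_q$ within $5\epsilon$ and each $v_q$ within $8\epsilon/\lambda_q$.

Run this method on the left side of the last display. With positive probability its output is close to both decompositions. So after reordering, $w_q\approx w_q'$ and $g_q\approx g_q'$, and hence $\pi_q\approx J\pi_q'\approx\pi_q'$. The total variation distance is at most $\|w-w'\|_1+\max_q\|\pi_q-\pi_q'\|_1\approx0$.

An SQ learner can therefore query all marginals on at most three coordinates and output any mixture in the class consistent with the answers. ∎

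### A.7 Proof of Theorem 3.4

Fix $q$, and write $\rho_q=\rho^1\otimes\dots\otimes\rho^n$ and $\pi=(n\nu+\mathbf e_{t_q})/(n+1)$. Put
$$\lambda_j=\frac n{(n+1)\,m\|\rho^j\|_\infty}\le\frac n{n+1},\qquad\Lambda_j=\lambda_1\cdots\lambda_j\ge\frac1{3D},$$
with $\Lambda_0=1$. Then $\pi=\lambda_j\rho^j+(1-\lambda_j)\sigma^j$ for a probability vector $\sigma^j$. Telescoping gives
$$\pi^{\otimes n}=\sum_{j=1}^n\Lambda_{j-1}(1-\lambda_j)\,\rho^1\otimes\dots\otimes\rho^{j-1}\otimes\sigma^j\otimes\pi^{\otimes(n-j)}+\Lambda_n\rho_q .$$
Substitute this into the $q$-th term of (2), and keep the first $n$ terms as components. Merge the last term with $\alpha\omega_q\mathbf e_*\otimes\rho_q$ into the single component
$$\Big(\frac{\Lambda_n}{2R}(\mathbf e_*+\mathbf e_{t_q})+\alpha\omega_q\mathbf e_*\Big)\otimes\rho_q .$$
Since $\alpha\le\Lambda_n/(2R)$, this component is nonnegative, and it gives $t_q$ a probability $\varphi\ge1/3$ in coordinate $0$. All weights are $\Omega(1/(nRD))$, and the total mass lies in $[5/6,7/6]$.

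Only these $n+1$ components use the symbol $t_q$. Let $z_1,\dots,z_{n+1}$ be their entries in a vector $z$, and put $S_j=z_1+\dots+z_j$. Let $x_j$ be the entry of $\Pi z$ for the symbol $t_q$ in coordinate $j$. For $j\ge1$,
$$(n+1)x_j=S_{j-1}+\frac{z_j}{1-\lambda_j},\qquad\text{so}\qquad S_j=\lambda_jS_{j-1}+(1-\lambda_j)(n+1)x_j .$$
By induction, $|S_j|\le(n+1)\|x\|_\infty$ for $j\le n$. Also $x_0=S_n/2+\varphi z_{n+1}$. Therefore $|z_j|\le3(n+1)\|x\|_\infty$ for every $j$.

Summing squares over $j$ and $q$ gives $\|z\|^2\le9(n+1)^3\|\Pi z\|^2$. Thus $\sigma_r(M_2)\ge w_{\min}/(9(n+1)^3)$, while $\sigma_1(M_2)\le\mathrm{tr}\,M_2\le n+1$. ∎

### A.8 Proof of Proposition 3.5

Give $\mathbb R^r$ the entrywise product and the inner product weighted by $w$. Let $V_i$ be the span of the centered rows of $\Pi^{(i)}$. By the rank assumption and pairwise independence, $\mathbb R^r$ is the orthogonal sum of the constants and the spaces $V_i$.

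Let $f\in V_i$ and $g\in V_j$ with $i\ne j$. By three-wise independence, $fg$ is orthogonal to the constants and to every $V_l$ with $l\notin\{i,j\}$. Thus $V_iV_j\subseteq V_i+V_j$. By induction, for $f_i\in V_i$ and nonempty $S$, the product $\prod_{i\in S}f_i$ lies in $\sum_{i\in S}V_i$, so it has mean zero. Hence all mixed moments of centered functions of distinct coordinates vanish, and the coordinates are independent. ∎

### A.9 Proofs of Corollaries 5.1, 5.2 and 5.3

*Corollary 5.1.* Choose a constant $\gamma\le c_0/k^4$ such that $\gamma^k$ is at most the bias of the labels, and add noise to make the bias exactly $\gamma^k$. Replace each label by a uniform $b\in\{\pm1\}^k$ with that product. This turns a clause into a sample of (5).

Learn $\Phi Q_x$ to accuracy $\gamma^k/(100Z)$. Since $L=O(p^{C_0})$, this takes $O(p^A)$ samples, with $A$ independent of $k$. For fixed $k$ the domain has polynomial size. So we can tabulate the output $\widehat P$, subtract $\Phi\nu^{\otimes k}$, and merge the split symbols. For each $a$, sum the resulting entries at $(a,b,0^h)$ with signs $\prod_jb_j$.

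If $\widehat P$ were exact, this sum would equal $Z^{-1}\gamma^kp^{-k}\prod_jx_{j,a_j}$. The total error over all $a$ is at most $\gamma^k/(50Z)$. Hence at most $2\%$ of the sums have the wrong sign or vanish. ∎

*Corollary 5.2.* As in [FOS08], the law $Q$ of $(x,f(x))$ is a mixture with one product distribution for each leaf. Apply Theorem 3.4 to these $n+1$ bits with $R=2^d$ and $D=2^{d+1}$, adding terms of weight zero if needed. Examples of $f$ let us sample from $P=(P_0+\alpha\mathbf e_*\otimes Q)/(1+\alpha)$, and
$$P(*,x,f(x))-P(*,x,-f(x))=\frac{\alpha2^{-n}}{1+\alpha}.$$
Learn $P$ to accuracy $\alpha\varepsilon/4$, and predict the label with the larger estimated probability. Each mistaken $x$ contributes at least $\alpha2^{-n}/2$ to the $\ell_1$ error. So at most an $\varepsilon$ fraction of the inputs are mistaken. ∎

*Corollary 5.3.* Let $k=\ell-3$, and let $S$ be a uniform $k$-subset of $[n]$. For $q=0,\dots,k$, let $\rho_q$ be the product distribution on $\{\pm1\}^n$ with mean $q/k$ on $S$ and mean $0$ elsewhere. Put $\omega_q=\pm2^{-k}(-1)^{k-q}\binom kq$, with one common random sign. A $k$-th finite difference annihilates polynomials of degree below $k$, so
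$$\sum_q\omega_q\rho_q=\pm\frac{k!}{(2k)^k}\,2^{-n}\chi_S .$$
Apply Theorem 3.4 with $m=2$, $R=k+1$ and $D=2^k$. The resulting mixture $P_0+\Delta$ has alphabet size $\ell$ and size at most $C^\ell n^5$. For $C$ large, $\|\Delta\|_1\ge\alpha(2e)^{-k}>2C^{-\ell}$. By Parseval's identity, $\mathbb E\langle\phi,\Delta\rangle^2\le\binom nk^{-1}$ for every query $\phi$. Lemma A.1 completes the proof. ∎

### A.10 Proof of Proposition 5.4

Pair the elements $i_1,\dots,i_k$ of $S$ with distinct elements $i_1',\dots,i_k'$ of $[n]\setminus S$. Regard symbols other than $\pm1$ as the number $0$. For nonempty $T\subseteq[k]$, put
$$g_T=\prod_{t\in T}(y_{i_t}-y_{i_t'}),\qquad u_T=\big(\mathbb E[g_T\mid q]\big)_{q\in[r]},\qquad z_T=\Pi Wu_T .$$
A function that changes sign when one pair is swapped has mean zero under $P_0$. A function that omits a coordinate of $S$ integrates to zero against the parity term. For $1\le|T|\le k-2$, this has two consequences.

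1. If $i$ lies outside the pairs indexed by $T$, then $(z_T)_{(i,a)}=\mathbb E[g_T\mathbf 1(y_i=a)]=0$. So $z_T$ is supported on the rows of those pairs.
2. For nonempty $T'\subseteq T$, we have $u_{[k]\setminus T}^TWu_{T'}=\mathbb E\,g_{T'\cup([k]\setminus T)}$. This equals $\epsilon$ if $T'=T$, and $0$ otherwise. Since $\Pi W$ is injective, $z_T\notin\mathrm{span}\{z_{T'}:\emptyset\ne T'\subsetneq T\}$.

Let $F_T=\mathrm{span}\{z_{T'}:\emptyset\ne T'\subseteq T\}$, and let $p_t$ be the projection onto the $2\ell$ rows of pair $t$. Over uniform $T$ of size $j$ and uniform $t\in T$, put $f_j=\mathbb E\dim F_T$ and $a_j=\mathbb E\dim p_tF_T$. The first fact gives $f_j\le ja_j\le2\ell j$, and the second gives $f_1=1$.

For distinct $t,t'\in T$, the second fact and the identity $p_tF_{T\setminus t}=0$ give
$$\dim F_T\ge1+\dim(F_{T\setminus t}+F_{T\setminus t'})\ge1+\dim F_{T\setminus t}+\dim p_tF_{T\setminus t'} .$$
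Averaging,
$$f_j\ge1+f_{j-1}+a_{j-1}\ge1+\frac j{j-1}f_{j-1}.$$
Dividing by $j$ and iterating, we obtain
$$2\ell\ge\frac{f_{k-2}}{k-2}\ge\sum_{j=1}^{k-2}\frac1j\ge\ln(k-1).\qquad∎$$
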